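# Treewidth and the limits of exact monotone preconditioning for a class of optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consolini, Laurini and Locatelli accelerate the fixed point iteration for constraints $x\le\bigwedge_\ell\{A_\ell x+b_\ell\}$ by passing to an equivalent problem of the same kind. Here there are $n$ variables and $L$ nonnegative matrices with row sums at most $\gamma<1$. We study how far this idea can be taken. Auxiliary variables are allowed, the new matrices must be nonnegative and independent of the $b_\ell$, and the new constant terms must be affine in the $b_\ell$.

The answer depends on the treewidth $t$ of the dependency graph. Contraction factor $1/2$ can always be reached with $(nL/(1-\gamma))^{O(t+1)}$ constraints. Conversely, every $n$-vertex graph of large treewidth $t$ carries a problem with $L=3$ and $1/(1-\gamma)\le n^2$ that needs $\exp(t^{\Omega(1)})$ constraints. The lower bound comes from a planar dynamic programming scheme for a vehicle on a closed track. That scheme also shows that the exponent of the upper bound is sharp up to a logarithmic factor.

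***Index terms—*** Acceleration of convergence, Dynamic programming, Lower bounds, Treewidth

## 1 Introduction

This paper concerns problems of the form

$$\max_x\ \sum_i x_i\qquad\text{subject to}\quad 0\le x\le\bigwedge_{\ell=1}^{L}\{A_\ell x+b_\ell\},\tag{1}$$

where $x\in\mathbb R^n$, $n,L\ge2$, and $\bigwedge$ is the component-wise minimum. The matrices are nonnegative, with $\|A_\ell\|_\infty\le\gamma<1$. We regard them as fixed, while $b=(b_1,\dots,b_L)$ ranges over $\mathcal B=[0,1]^{nL}$.

This is the linear class of Consolini, Laurini and Locatelli [5, Problem (3)], under their contraction hypothesis and with the redundant upper bound $1/(1-\gamma)$ omitted. The solution $x^+(b)$ is the greatest feasible point and the unique fixed point of the right-hand side. In [5], convergence to it is accelerated by replacing (1) with an equivalent problem whose row sums are smaller. We consider all replacements of the form

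$$\max_y\ \sum_s y_s\qquad\text{subject to}\quad y\ge0,\qquad y_s\le\sum_{s'}a_{rs'}y_{s'}+\beta_r(b)\quad(r\in R_s).\tag{2}$$

Each of the finitely many variables has its own finite set $R_s$ of constraints. One of them is an upper bound, that is, its coefficients $a_{rs'}$ are all zero. The coefficients are nonnegative and independent of $b$. Each $\beta_r$ is affine, and nonnegative on $\mathcal B$.

By the Knaster–Tarski theorem, as in [5], the solution $y^+(b)$ of (2) is its greatest feasible point, and it is a fixed point of the iteration

$$y_s(k+1)=\min_{r\in R_s}\Big\{\sum_{s'}a_{rs'}y_{s'}(k)+\beta_r(b)\Big\}.\tag{3}$$

We call (2) a *reformulation* of (1) if the first $n$ components of $y^+(b)$ equal $x^+(b)$ for every $b\in\mathcal B$. It may depend on the matrices $A_\ell$ in any way. Some restriction on its dependence on $b$ is necessary, since otherwise $x\le x^+(b)$ would qualify.

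The *size* $M$ of a reformulation is the number of constraints $r$. Its *rate* is

$$\rho=\sup_{b\in\mathcal B}\ \inf_{y(0)>y^+(b)}\ \liminf_{k\to\infty}\|x(k)-x^+(b)\|_\infty^{1/k},$$

where $x(k)$ consists of the first $n$ components of $y(k)$. A lower bound on $\rho$ also bounds, for the worst $b$, the contraction factor of (3) in every norm and the convergence rate defined in [5, Section 4.1].

The paper is organized as follows. Section 1.1 relates form (2) to earlier work. Section 2 derives properties shared by all reformulations, and Section 3 applies them to a planar control problem. Section 4 relates the attainable rate to the graph of the problem. Three longer proofs are in the appendix.

### 1.1 Methods reducible to form (2)

#### 1.1.1 Diagonal preconditioning

Propositions 3.1 and 3.5 of [5] solve each constraint for its own variable. If all diagonal entries are at least $d$, this gives a reformulation of linear size with

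$$\rho\le\hat\gamma=\frac{\gamma-d}{1-d}.\tag{4}$$

The conversion of a Markov decision problem into an equivalent one with smaller spectral radius was studied earlier by Porteus [10].

#### 1.1.2 Look-ahead

Substituting the constraints into one another to depth $k$ gives rate at most $\gamma^k$. Listing the solutions of all $L^n$ linear systems, with one constraint chosen per variable, gives rate $0$. Adding finitely many options, in the sense of Sutton, Precup and Singh [13], also gives a reformulation.

Goyal and Grand-Clément [6] prove a lower bound for methods that stay in the span of earlier iterates and their images under the given map. It does not cover these constructions, which change the map.

#### 1.1.3 Circuits of minima and sums

A circuit that computes $x^+(b)$ by minima, sums and positive multiples is a reformulation without cycles. Size bounds for min-plus circuits go back to Jerrum and Snir [8]. Hertrich and Stargalla [7] allow positive multiples and prove exponential bounds for spanning trees and matchings. Bakaev et al. [1] bound the depth of the related input convex networks. The closest result to ours is Korhonen's [9], which bounds the size of max-plus circuits for independent sets, on every graph, in terms of treewidth and degree.

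These results concern finite computations. A reformulation can feed its output back and only has to converge, so that (1) already has one of linear size.

We borrow two ideas from this literature. The first is that a single gate can serve only a few solutions [8, 9]. The second is to hide a fixed graph by giving each vertex several possible positions, as Raz and McKenzie [11] do. Our upper bound combines rounding with a tree decomposition, as Bienstock and Muñoz [2] do for approximate linear programs. We obtain exact equivalence by charging the rounding errors to the original variables.

### 1.2 Statement of Contribution

All results concern reformulations as defined above.

- If the graph of (1) has treewidth $t$, size $(nL/(1-\gamma))^{O(t+1)}$ suffices for contraction factor $1/2$ (Proposition 4.1).
- Every graph of large treewidth $t$ carries a problem, with $L=3$ and $1/(1-\gamma)\le n^2$, for which rate $1/2$ needs size $\exp(t^{\Omega(1)})$ (Proposition 4.3). This determines the graph classes on which quasi-polynomial size suffices, and the minor-closed classes on which polynomial size suffices (Proposition 4.4).
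- For the dynamic programming scheme of [5] on a planar closed track, size $M$ increases the gap $1-\gamma$ by a factor of at most $O(\log^2M)$. In mesh units, we assume that the track length is at most its squared width and that $1/(1-\gamma)$ is at most one lap (Proposition 3.2).
- In the worst case, the bound (4) of [5] is optimal up to a factor $1-o(1)$ among reformulations of size $2^{o(\sqrt n)}$ (Proposition 4.5).

### 1.3 Notation

Inequalities between vectors are component-wise. We write $\mathbf 1$ for the all-ones vector, and $\mathbf 1_T$, $\mathbf 1_j$ for indicator vectors. The positive and negative parts of $z$ are $z_+$ and $z_-$, and $|z|$ is its $1$-norm. The symbol $[i=j]$ equals $1$ if $i=j$ and $0$ otherwise.

The *graph* of (1) joins distinct $i,j$ if $[A_\ell]_{ij}+[A_\ell]_{ji}>0$ for some $\ell$. It is the undirected version of the neighbor relation of [5, Section 2.1]. A graph $G$ on the same vertices *carries* the problem if it contains all these edges.

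A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one.

We use the following observation, which we call *restriction*. Suppose that, after substituting for $b$ an affine function of a new parameter, with values in $\mathcal B$, some components of $x^+$ solve a second problem of form (1). Then each reformulation of the first problem gives one of the second, with the same size and no larger rate.

## 2 Characterization of Problem (2)

In this section we fix a reformulation of (1).

**Definition 2.1.** A *policy* $\sigma$ consists of a nonempty set $X\subseteq\{1,\dots,n\}$ and an index $\ell(i)$ for each $i\in X$, such that row $i$ of $A_{\ell(i)}$ is supported in $X$. These rows form an $X\times X$ matrix $Q$. For a row vector $z\in\mathbb R^X$, we set $\partial z=z-zQ$.

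A nonnegative $z$ can be viewed as a flow along the policy, with sources and sinks given by $\partial z$. The next proposition says that a constraint of (2) cuts such a flow into nonnegative pieces. The set of cutting points is fixed before the policy is chosen. The proof is in the appendix.

**Proposition 2.2.** *There are sets $T_r\subseteq\{1,\dots,n\}$, one for each constraint of (2), with the following property. For every policy $\sigma$ there exist a point $b^\sigma\in\mathcal B$, a set of variables of (2) called active, and row vectors $h_s\in\mathbb R_+^X$ for the active variables $s$, such that:*

*i) Every $i\in X$ is active, and $h_i$ is row $i$ of $(I-Q)^{-1}$.*

*ii) Call $r\in R_s$ active if $s$ is active and $r$ is tight at $y^+(b^\sigma)$. For such $r$, we have $T_r\subseteq X$, and every $s'$ with $a_{rs'}>0$ is active. Moreover, the following vectors vanish outside $T_r$:*

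$$\partial h_s,\qquad \partial h_{s'}\ \ (a_{rs'}>0),\qquad h_s-\sum_{s'}a_{rs'}h_{s'}.$$

To bound the rate, it is enough to find a quantity that is nearly preserved by each cut.

**Proposition 2.3.** *Fix a policy, a number $\theta\in(0,1]$ and a function $\psi:\mathbb R_+^X\to\mathbb R_+$. Suppose that $\psi(h_i)>0$ for some $i\in X$, and that every active constraint $r\in R_s$ satisfies*

$$\sum_{s'}a_{rs'}\psi(h_{s'})\ge\theta\,\psi(h_s).\tag{5}$$

*Then $\rho\ge\theta$.*

*Proof.* Take $b=b^\sigma$ and any $y(0)>y^+$. Set $\psi_s=\psi(h_s)$ for active $s$, and $\psi_s=0$ otherwise. If $S_r\ge0$ is the slack of constraint $r$ at $y^+$, the error $\xi(k)=y(k)-y^+$ satisfies

$$\xi_s(k+1)=\min_{r\in R_s}\Big\{S_r+\sum_{s'}a_{rs'}\xi_{s'}(k)\Big\}.$$

Choose $c>0$ so that, for every $s$, the number $c\psi_s$ is at most $\xi_s(0)$ and at most every positive $S_r$ with $r\in R_s$. Then $\xi_s(k)\ge c\theta^k\psi_s$ for all $s$ and $k$, by induction. For inactive $s$, this only says that the error is nonnegative. For active $s$, tight constraints are covered by (5), and the others by the choice of $c$. Taking $s=i$ proves the claim. ∎

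We now construct $\psi$. For $T\subseteq X$, define

$$G_T=(I-Q)^{-1}\mathbf 1_T,\qquad \overline T=\{i\in X:G_T(i)\ge1/2\}.$$

Since $G_T\ge1$ on $T$, we have $T\subseteq\overline T$.

**Proposition 2.4.** *Fix a policy with $Q=\gamma P$, where $P$ is stochastic. Suppose that, for every active $r$, each walk along positive entries of $P$ that stays in $\overline{T_r}$ has fewer than $\tau$ steps. Then $\rho\ge1-3\tau(1-\gamma)$.*

*Proof.* We may assume that $\theta=1-3\tau(1-\gamma)$ is positive. Define

$$\mathcal K=\{z\ge0:|(\partial z)_-|\le(1-\gamma)|z|\},\qquad \psi(h)=\max\{|z|:z\in\mathcal K,\ z\le h\}.$$

The set $\mathcal K$ is a closed convex cone. For $z\ge0$, the entries of $\partial z$ sum to $(1-\gamma)|z|$. Hence $|(\partial z)_+|\le2(1-\gamma)|z|$ on $\mathcal K$. For $i\in X$ we have $\partial h_i=\mathbf 1_i$, so $h_i\in\mathcal K$ and $\psi(h_i)>0$.

To verify (5), fix an active $r\in R_s$ and write $T=T_r$. For each $s'$ with $a_{rs'}>0$, let $z_{s'}$ be the solution of

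$$z_{s'}=0\ \text{ on }T,\qquad z_{s'}=z_{s'}Q\ \text{ on }\overline T\setminus T,\qquad z_{s'}=h_{s'}\ \text{ outside }\overline T.$$

These equations define a monotone contraction in the $1$-norm. It maps the interval $[0,h_{s'}]$ into itself, because $h_{s'}=h_{s'}Q$ outside $T$. Thus $0\le z_{s'}\le h_{s'}$.

It follows that $\mu=(\partial z_{s'})_+$ is supported outside $\overline T$, and $\nu=(\partial z_{s'})_-$ is supported in $T$. Therefore

$$0=z_{s'}\mathbf 1_T=(\mu-\nu)G_T\le\tfrac12|\mu|-|\nu|.$$

This gives $|\nu|\le|\mu|-|\nu|=(1-\gamma)|z_{s'}|$, so $z_{s'}\in\mathcal K$.

Set $Z=\sum_{s'}a_{rs'}z_{s'}$. Then $Z\in\mathcal K$, and $|Z|$ is at most the left-hand side of (5). By Proposition 2.2, $Z=h_s$ outside $\overline T$.

Let $z$ attain $\psi(h_s)$. If $|Z|\ge|z|$, then (5) holds. Otherwise consider $\zeta=(z-Z)_+$, which is supported in $\overline T$. From $z-Z=\partial(z-Z)+(z-Z)Q$ we obtain

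$$\zeta\le(\partial z)_++(\partial Z)_-+\zeta Q.$$

By hypothesis, the $\tau$-th power of the restriction of $Q$ to $\overline T$ is zero. Iterating the inequality on $\overline T$ gives

$$|z|-|Z|\le|\zeta|\le\tau(1-\gamma)\big(2|z|+|Z|\big)\le3\tau(1-\gamma)|z|.$$

This proves (5), and Proposition 2.3 applies. ∎

## 3 Characterization of the closed track problem

Consider a vehicle that moves along a closed track with $\dot p=1$ and controls its lateral position by $\dot q=u\in\{-1,0,1\}$.

Let the length $K$ be a positive multiple of $24$, and let the width be $W=12m$ with $m\ge1$ an integer. The *nodes* are the pairs $(p,q)\in\mathbb Z_K\times\{0,\dots,W\}$ with $p+q$ even. Nodes with the same $p$ form a *layer*. Triangulate the track so that $(p,q)$, $(p+1,q-1)$, $(p+1,q+1)$ form a triangle.

A unit Euler step then ends at a node if $u=\pm1$, and at the midpoint of an edge if $u=0$. The scheme of [5, Section 1.1.3] for the Hamilton–Jacobi–Bellman equation gives the constraints

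$$\begin{aligned}
x(p,q)&\le\gamma\,x(p+1,q-1)+b_1(p,q),\\
x(p,q)&\le\gamma\,x(p+1,q+1)+b_2(p,q),\\
x(p,q)&\le\tfrac\gamma2\big(x(p+1,q-1)+x(p+1,q+1)\big)+b_3(p,q).
\end{aligned}\tag{6}$$

Here $b$ is the running cost. The walls are reflecting, so lateral positions $-1$ and $W+1$ stand for $1$ and $W-1$.

The graph of (6) is drawn without crossings on a cylinder, so it is planar. Its treewidth is at most $2W$: take as bags the unions of layers $0$, $p$ and $p+1$.

The next lemma provides many policies that behave like a random walk but occupy unpredictable sets of nodes. Its proof is in the appendix.

**Lemma 3.1.** *There are absolute constants $c_0,C_0>0$ such that, if $K\le W^2$, problem (6) has a random policy with the following properties.*

*i) For every set $T$ of nodes, $\Pr[T\subseteq X]\le e^{-c_0|T|}$.*

*ii) In every outcome, $Q=\gamma P$ with $P$ stochastic, and for all $i,j\in X$ and $k\ge0$,*

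$$[P^k]_{ij}\le\frac{C_0}{\sqrt{1+\min\{k,K\}}}.$$

**Proposition 3.2.** *There is an absolute constant $C$ such that, if $K\le W^2$ and $0<\gamma\le1-1/K$, every reformulation of (6) of size $M$ satisfies*

$$1-\rho\le C(1-\gamma)\ln^2M.$$

*Proof.* Set $w=(\ln M)/c_0$. A set $T_r$ with more than $w$ elements lies in $X$ with probability less than $1/M$. Hence some outcome of the random policy contains no such set. Fix this outcome. By Proposition 2.2, every active constraint has $|T_r|\le w$.

Put $\tau=\lfloor64C_0^2w^2\rfloor+1$. Since $M\ge2$, it suffices to prove $\rho\ge1-3\tau(1-\gamma)$. This is trivial if $\tau>K$, so assume $\tau\le K$.

For $i,j\in X$, let $d(i,j)\in\{0,\dots,K-1\}$ be the number of forward steps from the layer of $i$ to that of $j$. The entry $[P^k]_{ij}$ vanishes unless $k\equiv d(i,j)\pmod K$. Since $\gamma^K\le1/e$, Lemma 3.1 gives

$$[(I-Q)^{-1}]_{ij}\le\frac{C_0}{(1-\gamma^K)\sqrt{1+d(i,j)}}\le\frac{2C_0}{\sqrt{1+d(i,j)}}.$$

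Let $T=T_r$ for an active $r$, and take any $\tau$ consecutive layers. For fixed $j$, these layers give distinct values of $d(\cdot,j)$. Summing over them,

$$\sum_{\text{layers}}\ \max_{i\in X\cap\,\text{layer}}G_T(i)\le2C_0w\sum_{k=1}^{\tau}k^{-1/2}\le4C_0w\sqrt\tau<\frac\tau2.$$

So one of these layers is disjoint from $\overline T$. A walk advances one layer per step, and therefore cannot stay in $\overline T$ for $\tau$ steps. Proposition 2.4 completes the proof. ∎

**Remark 3.3.** For $\gamma=1-1/K$, rate $1/2$ requires $M\ge\exp(\Omega(\sqrt K))$. On the square mesh $K=W=N$ with this discount, every reformulation of polynomial size has rate at least $1-O(\ln^2N/N)$, whatever auxiliary variables it uses.

## 4 Convergence Speed Discussion

### 4.1 Graphs of small treewidth

On graphs of small treewidth, the rate can be made independent of $\gamma$. The construction is in the appendix.

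**Proposition 4.1.** *If the graph of (1) has treewidth at most $t$, there is a reformulation of size $(nL/(1-\gamma))^{O(t+1)}$ in which $\sum_{s'}a_{rs'}\le1/2$ for every $r$. In particular, $\rho\le1/2$.*

**Remark 4.2.** Take the track with $K=W^2$ and $\gamma=1-1/K$. By Propositions 3.2 and 4.1, the least size that gives rate $1/2$ lies between $2^{\Omega(W)}$ and $2^{O(W\log W)}$. Since the treewidth is at most $2W$, an exponent linear in $t$ is necessary, even for planar graphs of bounded degree.

### 4.2 Graphs of large treewidth

We use two published results on minors.

- There is an absolute constant $\alpha>0$ such that every graph of treewidth $t$ has a square grid minor of side $\Omega(t^\alpha)$ [4].
- Every planar graph with $k$ vertices is a minor of a square grid of side $O(k)$ [12].

We also use the elementary fact that a graph contains a subdivision of each of its minors of maximum degree at most three.

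**Proposition 4.3.** *There are absolute constants $c>0$ and $t_0$ with the following property. Every graph $G$ with $n$ vertices and treewidth $t\ge t_0$ carries a problem (1), with $L=3$ and $1/(1-\gamma)\le n^2$, all of whose reformulations satisfy*

$$\rho\ge1-\frac{\ln^2M}{t^{c}}.$$

*Proof.* Consider the track with $K=W=N$ and discount $1-1/N$, and call its matrices $A_\ell^0$. Direct its edges forward. For each node $v$, add a vertex $v^{\rm in}$ that receives the arcs entering $v$ and has a single arc to $v$. The result is planar, has maximum degree three and has $O(N^2)$ vertices.

By the facts above, for a suitable $c>0$ and large $t$, the graph $G$ contains a subdivision of this graph for some multiple $N\ge t^{2c}$ of $24$. Each arc $(v,v')$ of the track becomes a directed path of $k(v,v')\le n$ edges. Each interior vertex of such a path has a unique successor.

Set $\gamma=(1-1/N)^{1/n}$, so that $1/(1-\gamma)\le nN\le n^2$. Define the rows of $A_\ell$, for $\ell=1,2,3$, as follows.

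- An interior vertex has coefficient $\gamma$ on its successor.
- A track node $v$ has coefficient $[A^0_\ell]_{vv'}\,\gamma^{1-k(v,v')}$ on the vertex that follows it on the path to $v'$.
- All other coefficients are zero.

All row sums are at most $\gamma$, and $G$ carries this problem. If $b$ vanishes outside the track nodes, eliminating the interior vertices from the fixed point equation gives the fixed point equation of (6). By restriction and Proposition 3.2, $\rho\ge1-C\ln^2M/N$. For large $t$, this implies the claim. ∎

The two bounds combine into a classification. We write $\kappa=nL/(1-\gamma)$.

**Proposition 4.4.** *Let $\mathcal G$ be a class of graphs. Consider reformulations of rate at most $1/2$ of the problems carried by its members.*

*i) They always exist with size $\exp((\log\kappa)^{O(1)})$ if and only if the $n$-vertex graphs of $\mathcal G$ have treewidth $(\log n)^{O(1)}$.*

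*ii) If $\mathcal G$ is closed under minors, they always exist with size $\kappa^{O(1)}$ if and only if $\mathcal G$ has bounded treewidth. Otherwise, for infinitely many $n$, size $\exp(\Omega(n^{1/3}))$ is necessary for a problem with $\kappa\le3n^2$.*

*Proof.* Proposition 4.1 gives sufficiency in both parts. The problems of Proposition 4.3 have $\kappa\le3n^3$ and need $\ln^2M\ge t^c/2$, which gives necessity in i).

A minor-closed class of unbounded treewidth contains all grids, and hence all planar graphs. It therefore contains the tracks of Remark 4.2, which have $n=\Theta(W^3)$ and $1/(1-\gamma)\le n$. ∎

### 4.3 Speed of diagonal preconditioning

When the graph is unrestricted, Proposition 2.2 also determines the best rate up to a factor $1-o(1)$.

**Proposition 4.5.** *Let $0\le d<\gamma<1$ and $m\ge1$. There is a problem (1) with $n=2m^2$, $L=2$, row sums $\gamma$ and diagonal entries at least $d$, all of whose reformulations satisfy*

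$$\rho\ge\frac{\gamma-d}{1-d}\Big(1-\frac{\log_2M}{m}\Big).$$

*Proof.* Let $\hat\gamma$ be as in (4). For $i,j\in\{1,\dots,m\}$ and $\omega,\ell\in\{1,2\}$, consider the constraints

$$x(i,\omega,j)\le\frac{\hat\gamma}m\sum_{k=1}^m x(j,\ell,k)+b_\ell(i,\omega,j).\tag{7}$$

If $A_\ell^0$ are their matrices, the required problem has matrices $dI+(1-d)A_\ell^0$. With constant terms $(1-d)b$ it is equivalent to (7). By restriction, it suffices to treat reformulations of (7).

Choose $\omega_1,\dots,\omega_m\in\{1,2\}$ uniformly and independently. Let $X$ consist of the variables $(i,\omega_i,j)$, abbreviated $(i,j)$, and choose constraint $\ell=\omega_j$ at $(i,j)$. This defines a policy.

Let $J_r$ be the set of first indices of elements of $T_r$. Then $\Pr[T_r\subseteq X]\le2^{-|J_r|}$. By a union bound, in some outcome every active constraint has $|J_r|\le\log_2M$. Fix that outcome.

Put $\bar h(j)=\sum_i h(i,j)$ and $\psi(h)=\min_j\bar h(j)$. On every row of $(I-Q)^{-1}$ we have $\psi\ge\hat\gamma/m>0$.

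Let $r\in R_s$ be active and let $j\notin J_r$. By Proposition 2.2, the vector $h_s$ and each $h_{s'}$ with $a_{rs'}>0$ satisfy $h(j,k)=\hat\gamma\bar h(j)/m$ for all $k$. Also $h_s(j,k)=\sum_{s'}a_{rs'}h_{s'}(j,k)$. Consequently,

$$\sum_{s'}a_{rs'}\psi(h_{s'})\ge\frac{\hat\gamma}m\sum_{j\notin J_r}\sum_{s'}a_{rs'}\bar h_{s'}(j)=\frac{\hat\gamma}m\sum_{j\notin J_r}\bar h_s(j)\ge\hat\gamma\Big(1-\frac{\log_2M}m\Big)\psi(h_s).$$

If the last factor in parentheses is positive, apply Proposition 2.3. Otherwise the claim is trivial. ∎

We conclude with the scope of these results. They concern exact equivalence and the asymptotic rate of the simultaneous iteration (3). They do not bound the cost of the selective update algorithms of [5], or of methods outside form (2), such as policy iteration. Proposition 4.1 reduces the number of iterations, but each iteration becomes more expensive. For an arbitrary graph, the gap between the exponents $t^{\Omega(1)}$ and $O(t\log\kappa)$ remains open.

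## Appendix: Proofs of the Main Results

### A.1 Proof of Proposition 2.2

Write $V_s(b)=y_s^+(b)$. The feasible pairs $(y,b)$ form a convex set, so each $V_s$ is concave on $\mathcal B$. For $r\in R_s$, define the slack

$$S_r=\sum_{s'}a_{rs'}V_{s'}+\beta_r-V_s\ \ge0.$$

**The sets $T_r$.** Index the constraints of (1), and the entries of $b$, by pairs $e=(i,\ell)$. Define

$$[D_j]_{(i,\ell)}=[i=j]-[A_\ell]_{ij},\qquad b^0=\tfrac12\sum_jD_j,\qquad \eta=\frac{1-\gamma}4.$$

The points $b^0$, $b^0+\eta D_j$ and $b^0+\eta\mathbf 1_e$ lie in $\mathcal B$, and

$$x^+(b^0)=x^+(b^0+\eta\mathbf 1_e)=\tfrac12\mathbf 1,\qquad x^+(b^0+\eta D_j)=\tfrac12\mathbf 1+\eta\mathbf 1_j.\tag{8}$$

Indeed, all constraints are tight at these vectors, except for constraint $e$ when $b=b^0+\eta\mathbf 1_e$. Since $L\ge2$, the vectors are fixed points.

For a function $F$ on $\mathcal B$, put

$$F[v]=\frac{F(b^0+\eta v)-F(b^0)}{\eta},\qquad \Delta_jF=F[D_j]-\sum_e[D_j]_e\,F[\mathbf 1_e].$$

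Note that $\Delta_j$ vanishes on affine functions. For $r\in R_s$, let $T_r$ consist of the indices $j$ for which at least one of the following holds:

- $\Delta_jV_s\ne0$;
- $\Delta_jV_{s'}\neq0$ for some $s'$ with $a_{rs'}>0$;
- $S_r[\mathbf 1_{(j,\ell)}]\ne0$ for some $\ell$.

This definition involves no policy.

**The region of a policy.** Fix $\sigma$. Call the constraints $(i,\ell(i))$, $i\in X$, *used*, and let $b_\sigma$ be the corresponding part of $b$. On $X$ we have

$$x^+(b)\le(I-Q)^{-1}b_\sigma.\tag{9}$$

Equality holds exactly when all used constraints are tight. Let $\mathcal C\subseteq\mathcal B$ be the set where this happens. It is convex, because $x^+$ is concave and the right-hand side of (9) is linear. By (8), it contains $b^0$, every $b^0+\eta D_j$, and $b^0+\eta\mathbf 1_e$ for every unused $e$.

Set $b^\sigma=b^0+\eta\sum_{e\text{ unused}}\mathbf 1_e$, an interior point of $\mathcal B$. Monotonicity in $b$ gives $x^+(b^\sigma)\ge\frac12\mathbf 1$, and (9) gives equality on $X$. So each unused constraint of a variable in $X$ has slack at least $\eta$. By continuity, it remains slack near $b^\sigma$. Every variable has a tight constraint, so the used constraints are tight near $b^\sigma$. Hence $b^\sigma$ is an interior point of $\mathcal C$.

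**Active variables.** Call $s$ active if $V_s$ is affine on $\mathcal C$. By equality in (9), every $i\in X$ is active.

Let $r\in R_s$ be active. On $\mathcal C$, the function $S_r$ is concave and nonnegative, and it vanishes at an interior point. It therefore vanishes on all of $\mathcal C$. Thus $\sum_{s'}a_{rs'}V_{s'}$ is affine there. Its summands are concave, so each is affine, and every $s'$ with $a_{rs'}>0$ is active.

**The vectors $h_s$.** For active $s$, let $\Lambda_s$ be the affine function that equals $V_s$ on $\mathcal C$. Since $\mathcal C$ has nonempty interior, concavity gives $\Gamma_s:=\Lambda_s-V_s\ge0$ on $\mathcal B$. Hence $\Gamma_s[\mathbf 1_e]\ge0$ for every $e$, with equality for unused $e$. Also $\Gamma_s[D_j]=0$ for every $j$. Define

$$h_s(i)=\Gamma_s[\mathbf 1_{(i,\ell(i))}],\qquad i\in X.$$

For $i\in X$, (8) gives $V_i[\mathbf 1_e]=0$ for all $e$, and $\Lambda_i$ is component $i$ of the right-hand side of (9). This proves i).

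Used constraints involve only variables of $X$. Therefore, for every active $s$,

$$\Delta_jV_s=-\Delta_j\Gamma_s=\sum_e[D_j]_e\,\Gamma_s[\mathbf 1_e]=\begin{cases}(\partial h_s)(j),&j\in X,\\0,&j\notin X.\end{cases}\tag{10}$$

For active $r\in R_s$, the affine identity $\Lambda_s=\sum_{s'}a_{rs'}\Lambda_{s'}+\beta_r$ holds on $\mathcal C$, hence everywhere. So $S_r=\Gamma_s-\sum_{s'}a_{rs'}\Gamma_{s'}$, and

$$S_r[\mathbf 1_e]=\begin{cases}h_s(i)-\sum_{s'}a_{rs'}h_{s'}(i),&e=(i,\ell(i))\text{ used},\\0,&e\text{ unused}.\end{cases}\tag{11}$$

The second cases of (10) and (11) give $T_r\subseteq X$. The first cases give the remaining claims of ii). ∎

### A.2 Proof of Lemma 3.1

**The policy.** The *coarse nodes* are the pairs $(p',q')\in\mathbb Z_{K/12}\times\{0,\dots,m\}$ with $p'+q'$ even. Give each an independent uniform label $\omega\in\{0,2,4\}$, and place its *hub* at the track node $(12p',8q'+\omega)$.

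Join the hub of $(p',q')$ by a path of $12$ steps to the hub of each of $(p'+1,q'\pm1)$ that exists. The lateral distance $D$ between the two hubs is even, with $4\le D\le12$. After $k$ steps, the path has moved towards its target by

$$\min\{k,D-1\}\ \ (k\text{ odd}),\qquad \min\{k,D-2\}\ \ (k<12\text{ even}),\qquad D\ \ (k=12).$$

Each step changes the lateral position by $\pm1$. The interior nodes of the path lie laterally strictly between its ends.

In two consecutive coarse layers, each value of $q'$ occurs exactly once. The lateral positions of the hubs increase with $q'$, and the paths join consecutive values of $q'$. Hence distinct paths meet only at hubs.

Let $X$ be the union of the paths. At hubs with $0<q'<m$, choose the third constraint of (6). At every other node of $X$, choose the constraint that follows its unique outgoing path. This is a policy, and $P=Q/\gamma$ is stochastic.

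**Proof of i).** Let $X_0$ be the set obtained when all labels are $0$. In a layer of hubs, its lateral positions are multiples of $8$. In any other layer, it has no multiple of $8$, and it has at most one node between consecutive multiples. So $X_0$ never contains all of $(p,q)$, $(p,q-2)$ and $(p,q-4)$.

The other two constant labelings translate $X_0$ laterally by $2$ and by $4$. Thus every node is omitted by at least one constant labeling.

A path between the values $q'$ and $q'+1$ stays in the lateral range $[8q',8q'+12]$. Whether a given node belongs to $X$ therefore depends on a fixed set of at most three labels. It follows that each node is omitted with probability at least $1/27$.

Each label occurs in these sets for only $O(1)$ nodes. From any $T$ we can thus choose greedily $\Omega(|T|)$ nodes that depend on disjoint sets of labels. Their memberships in $X$ are independent, which proves i).

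**Proof of ii).** Fix the labels. At successive hubs visited by the chain $P$, the coordinate $q'$ performs a simple random walk on $\{0,\dots,m\}$, reflected at the ends. This is the simple random walk on $\mathbb Z$ folded modulo $2m$.

After $k'$ steps, a given position therefore corresponds to at most two residues modulo $m$ of a binomial variable with parameters $k'$ and $1/2$. The binomial law is unimodal, with maximum $O(1/\sqrt{k'+1})$. In a residue class, every term except the two next to the mode is at most the average of the $m$ terms ending at it on the side of the mode, and these blocks are disjoint. Hence each position has probability

$$O\Big(\frac1{\sqrt{k'+1}}+\frac1m\Big).\tag{12}$$

Let $k\ge36$. Starting from $i$, the chain reaches its first hub deterministically within $11$ steps. Being at $j$ at time $k$ determines the last hub visited, which was reached at most $11$ steps earlier. Between these two hubs there are $k'\ge(k-22)/12$ coarse steps. So $[P^k]_{ij}$ is bounded by (12), where $1/m\le12/\sqrt K$. This proves ii) for $k\ge36$, and smaller $k$ are covered by taking $C_0\ge6$. ∎

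### A.3 Proof of Proposition 4.1

By Bodlaender and Hagerup [3], a graph with $n$ vertices and treewidth at most $t$ has a rooted binary tree decomposition of depth $D=O(\log n)$, with bags of at most $3t+3$ vertices. Fix one, and put

$$H=\frac1{1-\gamma},\qquad \delta=\frac1{4n^2\,8^{D+1}}.$$

Then $1/\delta$ is an integer bounded by a polynomial in $n$.

**Rounded flows.** Fix a variable $u$. Given indices $\ell_i$ and nonnegative multiples $f_i$ of $\delta$, round down by writing

$$f_i[A_{\ell_i}]_{ij}=\varphi_{ij}+\varepsilon_{ij},\qquad\varphi_{ij}\in\delta\mathbb Z,\quad0\le\varepsilon_{ij}<\delta.$$

Call $(\ell_i,f_i)_{i=1}^n$ a *plan* if, for all $j$,

$$f_j=[j=u]+\sum_i\varphi_{ij}\qquad\text{and}\qquad f_j\le H.\tag{13}$$

Every choice of the $\ell_i$ extends to a plan. To see this, iterate the equation in (13) from $f=0$. The iterates are nondecreasing multiples of $\delta$. Their sum stays at most $H$, because $1+\gamma H=H$. So they become constant.

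The *cost* of a plan at $x$ is $\sum_ic_i$, where

$$c_i=f_i[b_{\ell_i}]_i+\sum_j\varepsilon_{ij}x_j.$$

The coefficients of $c_i$ are nonnegative and determined by $(\ell_i,f_i)$. By (13),

$$\sum_ic_i=x_u+\sum_if_i\big([A_{\ell_i}x+b_{\ell_i}]_i-x_i\big).$$

At $x=x^+(b)$, the terms of the last sum are nonnegative, and they vanish if every $\ell_i$ is a tight constraint. Hence

$$x_u^+(b)=\text{the least cost of a plan at }x^+(b).\tag{14}$$

**Minimizing over plans.** Let $\operatorname{top}(i)$ be the highest tree node whose bag contains $i$. Assign each ordered pair $(i,j)$, with $i=j$ or $i$ adjacent to $j$, to one tree node whose bag contains both. For all other pairs, $\varphi_{ij}=0$.

The *state* of a plan at a tree node $\nu$ lists $(\ell_j,f_j,\pi_j)$ for every $j$ in the bag. Here $\pi_j$ is the sum of $\varphi_{ij}$ over the pairs assigned to the subtree of $\nu$. Since $0\le\pi_j\le f_j$, each tree node has at most

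$$E=\big(L(H/\delta+1)^2\big)^{3t+3}$$

states.

Introduce a variable $y(u,\nu,\varsigma)$ for each state $\varsigma$ that occurs at $\nu$ in some plan. For every plan, with states $\varsigma_\nu$, and every tree node $\nu$, impose

$$y(u,\nu,\varsigma_\nu)\le\sum_{\nu'\text{ child of }\nu}y(u,\nu',\varsigma_{\nu'})+\sum_{i:\operatorname{top}(i)=\nu}c_i,\qquad x_u\le y(u,\text{root},\varsigma_{\rm root}).\tag{15}$$

A constraint of the first kind is determined by at most three states. So there are at most $E^3$ distinct ones per tree node.

Suppose that one such constraint is selected at each tree node, and that the states in adjacent selections match. We claim that the selection comes from a single plan. The values $(\ell_j,f_j)$ agree in adjacent bags, so they are defined globally.

In each selected constraint, $\pi_j$ is the sum of its values at the children containing $j$ and of the terms $\varphi_{ij}$ assigned to $\nu$ itself. At $\operatorname{top}(j)$, moreover, $f_j=[j=u]+\pi_j$. Both relations involve only the states in that constraint, and they hold because the constraint came from some plan. Together they imply (13), which proves the claim.

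Now set $x=x^+(b)$. From the leaves upwards, give each auxiliary variable the least of its bounds in (15). By the claim, the least value at the root is the least cost of a plan. By (14), it equals $x_u^+(b)$. Thus the constraints (15), taken for all $u$, have a nonnegative fixed point whose $x$-part is $x^+(b)$.

**Scaling.** Multiply each auxiliary variable at depth $k$ by $8^{k+1}$. In the rescaled constraints, the auxiliary variables on the right have coefficient $1/8$, and there are at most two of them. The coefficients of $x$ on the right sum to at most $8^{D+1}n^2\delta=1/4$. So all row sums are at most $1/2$.

Finally, add constant upper bounds that exceed the fixed point for all $b\in\mathcal B$. The result has form (2), and (3) is a contraction with factor $1/2$. Its fixed point is unique and therefore equals $y^+(b)$, so we have a reformulation. Its size is $O(n\,2^{D}E^3)=(nLH)^{O(t+1)}$. ∎
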